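# Stationary Policies for Finite-Horizon Markov Decision Processes: Optimal Hardness and Near-Optimal Planning with Linearly Many Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy for a finite-horizon Markov decision process (MDP) may change its decision rule at every step, while episodic reinforcement learning often uses a single stationary rule. The complexity of finding the best stationary policy in a fully observable finite-horizon MDP was left open by Mundhenk, Goldsmith, Lusena and Allender (2000). We show that the problem is NP-complete and admits no nontrivial approximation. For every $\epsilon>0$, it is NP-hard to tell whether some stationary policy meets a deadline with probability at least $1-\epsilon$, or none does so with probability above $\epsilon$.

We then determine how many changes of rule remove this obstacle. With $S$ states, the hardness persists when $S^{1-\eta}$ changes are allowed, for any fixed $\eta>0$. On the other hand, $O_\epsilon(S)$ changes suffice for $\epsilon$-optimality among all policies at every horizon $H$, and the linear order is necessary. The rules are obtained from discounted MDPs in time polynomial in $\log H$. The same algorithm is a fully polynomial approximation scheme for nonnegative rewards and binary horizons, a setting in which exact planning is EXPTIME-complete. The main step is a bound on the sensitivity of the optimal value to the horizon, at the optimal scale $H/\sqrt S$.

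## 1 Introduction

We consider planning in an MDP whose dynamics and rewards do not depend on time and whose episodes end after $H$ steps. Backward induction solves this problem with $H$ updates and returns $H$ decision rules. In practice the remaining time is often left out of the agent's input, so that one rule is used throughout the episode [15]. Such a policy is cheaper to store, and its description does not grow with $H$.

Two basic questions about this simplification have remained open. The first is whether the best stationary policy can be found efficiently. In their classification of finite-horizon problems, Mundhenk et al. [14] leave the fully observable stationary case between P-hardness and membership in NP. The second is how often a near-optimal policy must change its rule, and whether such a policy can be found without performing $H$ updates.

This paper answers both questions. The answers meet at a threshold: about $S$ stationary phases are necessary and sufficient, whatever the horizon.

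**Our approach.** The analysis has three components.

The first is a lottery in which the agent is on time exactly when it leaves just after a win. Each outcome is written into the state, masked by a key derived from a Label Cover instance. A stationary policy can read the outcome if the instance is satisfiable, and learns almost nothing if it is far from satisfiable (Lemmas 5 and 7).

The second is a bound on how abruptly the optimal value can depend on the horizon. We cut an optimal trajectory into loops and show that a bounded supermartingale decreases along each loop (Theorem 2).

The third replaces the horizon by a sum of geometric random variables. This turns the problem into a short sequence of discounted ones (Lemma 10).

**Contributions.**

- Optimizing over deterministic stationary policies is NP-complete, already for $H=2$ (Theorem 6). At a constant horizon, the gap between $1-\epsilon$ and $\epsilon$ is NP-hard, also for randomized policies. At polynomial horizons the same gap holds against policies with $S^{1-\eta}$ phases (Theorem 8).
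- An $\epsilon$-optimal policy with $O(S\epsilon^{-5}\log(2/\epsilon))$ phases exists and can be found in time polynomial in the size of the MDP, $\log H$ and $1/\epsilon$ (Theorem 11). The order in $S$ is optimal (Corollary 9). With polynomially many phases the guarantee becomes multiplicative. To our knowledge, this is the first fully polynomial approximation scheme for undiscounted MDPs with a binary horizon.

**Related work.** The complexity of MDPs was first studied systematically in [16]. For a binary horizon, Balaji et al. [3] prove that deciding whether a first action is exactly optimal is EXPTIME-complete. Chatterjee and Ibsen-Jensen [6] study near-optimal strategies driven by a deterministic counter, which needs exponentially many values in $S$.

Memoryless policies are known to be hard to optimize and to approximate under partial observation [12, 13, 18]. Those reductions choose what is hidden from the agent. Here the state is fully visible and only the time is hidden.

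Work on horizon-free reinforcement learning [11, 19, 20, 21] removes polynomial dependence on $H$ from the number of episodes. In particular, [11, 19] use discounted problems to compare stationary and time-dependent policies for visitation objectives, up to multiplicative factors, and [20] exploits the bounded variation of the optimal values across horizons. We require a loss of only $\epsilon$, for arbitrary nonnegative rewards.

Several of our tools are borrowed. Randomizing a horizon by exponential stages is the method of Carr [5], developed for stochastic control in [4]. Averaging shifted supersolutions is a device of Krylov [9]. The scale $H/\sqrt S$ appears for uncontrolled chains in the theorem of Aldous and Shepp [1] that the Erlang law is the least variable phase-type law. The masking estimate is a one-bit case of the leftover hash lemma [7].

**Outline.** §2 gives the setting and the preliminary results. §3 presents the lower bounds, §4 the algorithm, and §5 some remaining questions. The proofs are in the appendix.

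## 2 Problem setup and preliminaries

### 2.1 Problem setup

An MDP $\mathcal M$ has $S$ states, finitely many actions at each state, transition probabilities $p(s'|s,a)$, rewards $r(s,a)\ge0$ and an initial distribution. All data are rational, and $|\mathcal M|$ is the length of their encoding. The value of a policy $\pi$ is
$$V^H(\pi)=\mathbf E\sum_{t=0}^{H-1}r(s_t,a_t).$$
We write $V^H(\pi;s)$ for the value when $s_0=s$. The optimal $h$-step values satisfy $V_0=0$ and
$$V_h(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)V_{h-1}(s')\Big\}.\tag{1}$$
They are nondecreasing in $h$. Additive errors are measured in units of $B=\max_sV_H(s)$.

**Phases.** A *rule* maps each state to a distribution over its actions. A policy has *$m$ phases* if $\{0,\dots,H-1\}$ splits into at most $m$ intervals, on each of which it uses one rule. A policy with one phase is *stationary*.

**Goal problems.** In a goal problem, one state pays reward $1$ and leads to an absorbing sink, and all other rewards are $0$. The value is the probability of reaching the goal by time $H-1$, so $B\le1$. We call the problem *acyclic* if its only cycle is the loop at the sink.

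### 2.2 Dependence of the optimal value on the horizon

We begin with a consequence of the upcrossing inequality.

**Lemma 1.** *Let $(M_t)$ be a supermartingale on a finite time interval with values in $[0,1]$, and let $N\ge1$. Let $Z$ be the maximum of $\sum_i(M_{a_i}-M_{b_i})$ over all families of at most $N$ disjoint time intervals $[a_i,b_i]$. Then $\mathbf EZ\le3\sqrt N$.*

This lemma leads to our main structural result, which needs no mixing or connectivity assumption.

**Theorem 2.** *For every state $s$ and every $1\le n\le H$,*
$$V_H(s)-V_{H-n}(s)\le B\max\left\{4\sqrt{\frac SH},\;8\Big(\frac{n\sqrt S}{H}\Big)^{2/5}\right\}.$$

**Remark 1.** Thus, when $H\gg S$, removing a small multiple of $H/\sqrt S$ steps costs little. This scale is optimal. On a line of about $S$ states where the agent advances with probability $S/H$, the travel time has mean about $H$ and standard deviation $O(H/\sqrt S)$. The probability of finishing therefore rises from $1/4$ to $3/4$ within $O(H/\sqrt S)$ steps.

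The usual argument by bounded variation only reaches the scale $H/S$, but it has a multiplicative form that we also use. Assume that some reward is positive. Let $r_{\max}$ be the largest reward, and let $r_{\min}$ and $p_{\min}$ be the smallest positive reward and transition probability. Put
$$\Lambda=1+\Big\lceil\log_2\frac{Hr_{\max}}{r_{\min}\,p_{\min}^S}\Big\rceil,$$
which is polynomial in $|\mathcal M|$ and $\log H$.

**Lemma 3.** *Let $H\ge2S$ and $1\le n\le H/2$. For each state $s$, either $V_h(s)=0$ for all $h$, or*
$$B\le e^\Lambda V_H(s)\qquad\text{and}\qquad V_{H-n}(s)\ge\Big(1-\frac{2S\Lambda n}{H}\Big)V_H(s).$$

### 2.3 Label Cover and a masked bit

A Label Cover instance is a bipartite graph $(\mathcal U,\mathcal V,E)$ without isolated vertices, together with a map $\phi_e:[R]\to[R]$ for each edge. A labeling $\lambda:\mathcal U\cup\mathcal V\to[R]$ satisfies $e=(u,v)$ if $\phi_e(\lambda(u))=\lambda(v)$. The instance is *satisfiable* if some labeling satisfies every edge. It is *$\xi$-sound* if no labeling satisfies more than a fraction $\xi$ of the edges.

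**Proposition 4** ([2, 17]). *For every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from $\xi$-sound ones.*

Given an instance and a bit $w$, consider the following experiment.

1. Draw $u\in\mathcal U$ with probability proportional to its degree.
2. Draw a label $a$ from a distribution $\pi(\cdot|u)$ that does not depend on $w$.
3. Independently draw a uniform edge $e=(u,v)$ at $u$ and a uniform function $f:[R]\to\{0,1\}$.
4. Output $(v,f,c)$, where $c=f(\phi_e(a))\oplus w$.

**Lemma 5.** *If $\lambda$ satisfies every edge and $a=\lambda(u)$, then $w=c\oplus f(\lambda(v))$. If the instance is $\xi$-sound, then for every $\pi$ the laws of the output for $w=0$ and $w=1$ are within total variation distance $\sqrt\xi$.*

## 3 Hardness of stationary planning

A short reduction settles the exact problem.

**Theorem 6.** *Given $\mathcal M$, a unary horizon $H$ and a rational threshold, it is NP-complete to decide whether some deterministic stationary policy has value above the threshold. The problem is NP-hard for $H=2$, and for $H=3$ with a single initial state. The hardness also holds for randomized stationary policies.*

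The rest of this section concerns approximation. Fix $\epsilon\in(0,1/2)$ and set
$$\theta=\frac1{\lceil4/\epsilon\rceil},\quad d=\Big\lceil\frac{\ln(1/\epsilon)}\theta\Big\rceil,\quad\xi=\frac1{d^2},\quad H_0=3d+2^{d-1},\quad L=2H_0.$$
Put $t_i=3i-2+2^{i-1}$ for $1\le i\le d$, so that $t_d=H_0-2$. Take a Label Cover instance with the alphabet size $R$ that Proposition 4 gives for $\xi$.

**The lottery.** There are $d$ stages. Stage $i$ runs as follows.

1. From the state $\mathrm{start}_i$, move to $(i,u)$, where $u$ is drawn proportionally to its degree.
2. At $(i,u)$ the agent chooses a label $a$. A fresh bit $w_i$, equal to $1$ (a win) with probability $\theta$, is drawn and masked as in §2.3. This produces $(v,f,c)$.
3. If $w_i=1$, the next state is $(i,v,f,c)$. If $w_i=0$, the same state is reached through a path of $2^{i-1}$ additional states.
4. At $(i,v,f,c)$ the agent may *continue* to $\mathrm{start}_{i+1}$, provided $i<d$. Otherwise it *exits* along a path that reaches the state $\mathrm{end}$ in exactly $H_0-1-t_i$ steps.

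States on a path have a single action. The number $N_0$ of states in the lottery is polynomial in the size of the instance, because $R$ and $d$ are constants.

**The goal problem $\mathcal M_K$.** Take $K$ copies of the lottery, indexed by $j=0,\dots,K-1$. The agent starts at position $0$ of an entry path with positions $0,\dots,(K-1)L$. From position $jL$ it moves to $\mathrm{start}_1$ of copy $j$ with probability $1/(K-j)$. In all other cases it advances by one position.

A second path, of length $(K-1)L$, leads to the goal. The state $\mathrm{end}$ of copy $j$ is identified with the point of this path at distance $(K-1-j)L$ from the goal. The horizon is $H=(K-1)L+1+H_0$. The result is an acyclic goal problem with
$$S\le K(N_0+2L).\tag{2}$$

**Lemma 7.** *In $\mathcal M_K$ the following hold.*

*(a) Some time-dependent policy has value at least $1-\epsilon$.*

*(b) If the instance is satisfiable, some deterministic stationary policy has value at least $1-\epsilon$.*

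*(c) If the instance is $\xi$-sound, every randomized policy with $m$ phases has value at most $\epsilon/2+(m-1)/K$.*

Together with Proposition 4, this gives the main hardness result.

**Theorem 8.** *Fix $\epsilon\in(0,1/2)$. For acyclic goal problems with a constant horizon depending only on $\epsilon$, it is NP-hard to distinguish the following cases.*

- *Some deterministic stationary policy has value at least $1-\epsilon$.*
- *Every randomized stationary policy has value at most $\epsilon$.*

*For any fixed $\eta\in(0,1)$ and a unary horizon, the problem remains NP-hard when the second case covers all randomized policies with at most $S^{1-\eta}$ phases.*

**Remark 2.** Neither end of the gap can be closed unless P = NP. A stationary policy of positive value exists exactly when some possible initial state has shortest-path distance less than $H$ to the goal. A stationary policy of value $1$ exists exactly when every possible initial state has distance less than $H$ against an adversary who picks the successors. Both distances are computable in polynomial time and are attained by stationary rules.

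The construction also gives an unconditional lower bound.

**Corollary 9.** *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon>0$ and goal problems with arbitrarily large $S$ in which the optimal value is at least $1-\epsilon$, while every policy with at most $c_\epsilon S$ phases has value at most $\epsilon$.*

## 4 Phased Discounting algorithm

We now match Corollary 9. Algorithm 1 solves a sequence of discounted problems, each of which uses the value of the previous one as a continuation reward.

> **Algorithm 1: Phased Discounting**
>
> **Input:** $\mathcal M$, $H$, and integers $k\ge2$, $\ell\ge1$.
>
> 1. Set $\mu=4k\ell$. If $H\le\mu$, return the value and policy given by backward induction.
> 2. Set $m=\mu-\ell$, $q=\mu/H$, $\gamma=1-q$ and $W_0=0$.
> 3. For $j=1,\dots,m$, solve the discounted Bellman equation
> $$W_j(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)\big[qW_{j-1}(s')+\gamma W_j(s')\big]\Big\},\tag{3}$$
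> and let $\pi_j$ be a deterministic maximizing rule.
> 4. Draw independent geometric durations $\tau_1,\dots,\tau_m$ on $\{1,2,\dots\}$ with mean $1/q$.
> 5. Return $W_m$ and the policy $\hat\pi$ that uses $\pi_m$ for $\tau_m$ steps, then $\pi_{m-1}$ for $\tau_{m-1}$ steps, and so on. The schedule is cut at time $H$, and $\pi_1$ is used for any remaining steps.

Only the switching times are random, and they are drawn before the episode begins. The next lemma relates the discounted values to the finite-horizon ones.

**Lemma 10.** *Suppose that $H>\mu$ and $\zeta:=e^{-\ell/(12k)}\le1/2$. Let $n=\lfloor H/k\rfloor$. For every state $s$,*
$$(1-\zeta)V_{H-n}(s)\le W_m(s)\le\mathbf E\,V^H(\hat\pi;s)+2\zeta B,$$
*where the expectation is over the durations.*

Combining this lemma with Theorem 2 and Lemma 3 gives the planning guarantee.

**Theorem 11.** *Let $\epsilon\in(0,1)$. For each of the following guarantees, there is a choice of $k$ and $\ell$ for which Algorithm 1 achieves it in time polynomial in $|\mathcal M|$, $\log H$ and $1/\epsilon$.*

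*(a) The policy $\hat\pi$ has $O(S\epsilon^{-5}\log(2/\epsilon))$ phases, and $\mathbf E\,V^H(\hat\pi;s)\ge V_H(s)-\epsilon B$ for every $s$.*

*(b) The policy $\hat\pi$ has polynomially many phases, and $\mathbf E\,V^H(\hat\pi;s)\ge(1-\epsilon)V_H(s)$ for every $s$.*

*The returned value is computed deterministically. It differs from $V_H(s)$ by at most $\epsilon B$ in case (a) and by at most $\epsilon V_H(s)$ in case (b).*

By averaging, for each initial distribution some fixed choice of switching times achieves the same guarantee.

**Comparison with stationary planning.** Fix $\epsilon$ and consider goal problems. With $S^{1-\eta}$ phases, it is NP-hard to obtain value above $\epsilon$, even when a single rule achieves $1-\epsilon$. With $O_\epsilon(S)$ phases, one can efficiently come within $\epsilon$ of the best of all policies. The exponents agree because $m$ geometric durations measure time to a relative precision of $1/\sqrt m$, and Theorem 2 shows that precision $1/\sqrt S$ is enough. A sensitivity bound at the scale $H/S$ would require order $S^2$ phases.

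## 5 Conclusion and extensions

The best stationary policy of a finite-horizon MDP is NP-hard to approximate in any nontrivial sense, even when the model is known and fully observable. A number of phases linear in $S$ restores both near-optimality and tractability, at every horizon.

We do not claim that the exponent of $1/\epsilon$ in Theorem 11(a) is optimal. A version of Theorem 2 that is linear in $n\sqrt S/H$ would lower it from $5$ to $2$. It would also be of interest to find the best approximation ratio for stationary policies as a function of a fixed $H$, and to decide whether the exact problem for randomized stationary policies lies in NP.

# Appendix

## A Proofs of the preliminary results

### A.1 Proof of Lemma 1

Let $g=\lceil2\sqrt N\rceil$. For $1\le j\le g$, let $D_j$ be the number of downcrossings by $M$ of the cell $[(j-1)/g,\,j/g]$.

By Doob's upcrossing inequality, a supermartingale with final time $T$ crosses $[x,y]$ upwards at most $\mathbf E(M_T-x)^-/(y-x)$ times in expectation. Since $M_T\ge0$, this bound is at most $j-1$ for the $j$-th cell. Consecutive downcrossings are separated by an upcrossing, so $\mathbf ED_j\le j$.

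A decrease of size $z$ crosses at least $gz-2$ whole cells. Crossings in disjoint time intervals are distinct. Hence, on every sample path, $gZ\le2N+\sum_jD_j$. Taking expectations,
$$\mathbf EZ\le\frac{2N}g+\frac{g+1}2\le2\sqrt N+1\le3\sqrt N.\qquad\square$$

### A.2 Proof of Theorem 2

The claim is trivial if $B=0$, so rescale the rewards to make $B=1$. It is also trivial if $n>H/4$, since $8\cdot4^{-2/5}>1$. Assume therefore that $n\le H/4$ and that
$$\delta:=V_H(s)-V_{H-n}(s)>0.$$
Let $(s_t)$ be the trajectory from $s$ under a policy that is optimal for horizon $H$. Let $I=\{n,\dots,H-n\}$, so that $|I|\ge H/2$.

**Step 1: the sensitivity persists along the trajectory.** For $t\in I$ put
$$G_t=V_{H-t}(s_t)-V_{H-t-n}(s_t)\in[0,1].$$
Let $Y_t$ be the reward collected before time $t$. By optimality and (1),
$$V_H(s)=\mathbf E[Y_t+V_{H-t}(s_t)],\qquad V_{H-n}(s)\ge\mathbf E[Y_t+V_{H-t-n}(s_t)].$$
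Thus $\mathbf EG_t\ge\delta$. Call $t\in I$ *active* if $G_t\ge\delta/2$. Each $t\in I$ is active with probability at least $\delta/2$. The number $Q$ of active times therefore satisfies
$$\mathbf EQ\ge\delta H/4.\tag{4}$$

**Step 2: a few loops cover the active times.** Fix a sample path, and let $a_1$ be its first active time. Given $a_i$, let $b_i$ be the last time in $I\cap[a_i,a_i+n-1]$ at which the state equals $s_{a_i}$. Let $a_{i+1}$ be the first active time after $b_i$, and stop when there is none. The intervals $[a_i,b_i]$ are disjoint and contain all active times.

Suppose that $i<j$ and $s_{a_i}=s_{a_j}=x$. The choice of $b_i$ forces $a_j\ge a_i+n$. Hence the horizon ranges $(H-a_i-n,\,H-a_i]$ that belong to one state $x$ are disjoint. Over each of them, the nondecreasing function $h\mapsto V_h(x)\in[0,1]$ increases by at least $\delta/2$. So each state begins at most $2/\delta$ intervals.

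There are thus at most $N:=2S/\delta$ intervals, and
$$\sum_i(b_i-a_i)\ge Q-N.\tag{5}$$

**Step 3: a supermartingale decreases along each loop.** For $n\le h\le H-n$ and $t\in I$, define
$$F_h(x)=\frac1{2n}\sum_{j=-n+1}^{n}V_{h+j}(x),\qquad M_t=F_{H-t}(s_t)\in[0,1].$$
By (1) and $r\ge0$, we have $V_h(x)\ge\sum_{x'}p(x'|x,a)V_{h-1}(x')$ for every action $a$. Averaging over $j$ shows that $(M_t)_{t\in I}$ is a supermartingale.

Let $[a,b]$ be one of the intervals of Step 2, and write $x=s_a=s_b$. Since $F_h-F_{h-1}=(V_{h+n}-V_{h-n})/(2n)$,
$$M_a-M_b=\frac1{2n}\sum_{t=a}^{b-1}\big(V_{H-t+n}(x)-V_{H-t-n}(x)\big).$$
For each $t$ in this sum, $H-t+n\ge H-a$ and $H-t-n\le H-a-n$. By monotonicity, every summand is at least $G_a\ge\delta/2$. Therefore
$$M_a-M_b\ge\frac{\delta\,(b-a)}{4n}.\tag{6}$$

**Step 4: conclusion.** Lemma 1 bounds a pathwise maximum, so it applies although the $b_i$ need not be stopping times. Together with (4)–(6), it gives
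$$\frac\delta{4n}\Big(\frac{\delta H}4-\frac{2S}\delta\Big)\le3\sqrt{\frac{2S}\delta}.$$
If $\delta>4\sqrt{S/H}$, the expression in parentheses is at least $\delta H/8$. It follows that $\delta^{5/2}\le96\sqrt2\,n\sqrt S/H$. Since $(96\sqrt2)^{2/5}<8$, the theorem follows. $\square$

### A.3 Proof of Lemma 3

Let $\mathcal S_+$ be the set of states from which a positive reward can be reached. Outside $\mathcal S_+$ all values vanish. From $s\in\mathcal S_+$, a positive reward can be reached along a path with at most $S-1$ transitions. Hence $V_S(s)\ge r_{\min}p_{\min}^S$, and
$$V_H(s)\le B\le Hr_{\max}\le e^\Lambda V_S(s)\le e^\Lambda V_H(s).$$

For $h\ge S$ let $\Delta_h=\max_{s\in\mathcal S_+}\ln\big(V_{h+1}(s)/V_h(s)\big)$. If $V_{h+1}\le cV_h$ with $c\ge1$, then (1) and $r\ge0$ give $V_{h+2}\le cV_{h+1}$. So $\Delta_h$ is nonincreasing. All the logarithms are nonnegative, and therefore
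$$\sum_{h=S}^{H-1}\Delta_h\le\sum_{s\in\mathcal S_+}\ln\frac{V_H(s)}{V_S(s)}\le S\Lambda.$$
The last $n$ terms of the left side sum to at most $nS\Lambda/(H-S)\le2S\Lambda n/H$. Thus $V_{H-n}(s)\ge e^{-2S\Lambda n/H}V_H(s)$, which implies the claim. $\square$

### A.4 Proof of Lemma 5

The first assertion follows from $\phi_e(\lambda(u))=\lambda(v)$.

For the second, note that $e$ is uniform on $E$. Let $\nu_v$ be the conditional law of $\phi_e(a)$ given $v$. Label each $u$ independently according to $\pi(\cdot|u)$, and label each $v$ by a mode of $\nu_v$. The expected fraction of satisfied edges is $\mathbf E_v\max_b\nu_v(b)$. By soundness, this is at most $\xi$.

The law of $(v,f)$ does not depend on $w$. Given $(v,f)$, the two laws of $c$ are at total variation distance $|\beta|$, where
$$\beta=\sum_b\nu_v(b)(-1)^{f(b)}.$$
The signs are independent and uniform, so $\mathbf E_f\beta^2=\sum_b\nu_v(b)^2\le\max_b\nu_v(b)$. The distance between the two output laws is therefore $\mathbf E|\beta|\le\sqrt\xi$. $\square$

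## B Proofs for the hardness of stationary planning

### B.1 Proof of Theorem 6

For unary $H$, a deterministic stationary policy can be evaluated exactly in polynomial time. So the problem is in NP.

We reduce from unweighted Max-Cut, which is NP-hard [8]. Take a graph with edge set $E$ and no isolated vertices. The states are its vertices, a bonus state and a sink. The bonus state pays $2$ and leads to the sink, which pays nothing. The initial state is the vertex $u$ with probability $\deg(u)/(2|E|)$. Each vertex has two actions.

- *Take* pays $1$ and leads to the sink.
- *Move* pays $0$. It leads to the bonus state with probability $1/2$, and otherwise to a uniform neighbor.

Let $x_u$ be the probability of *take* at $u$. For $H=2$, the value from $u$ is
$$x_u+(1-x_u)\Big(1+\frac1{2\deg(u)}\sum_{v\sim u}x_v\Big).$$
Averaging over the initial state gives
$$V^2(\pi)=1+\frac1{4|E|}\sum_{\{u,v\}\in E}\big(x_u(1-x_v)+x_v(1-x_u)\big).$$
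The sum is the expected size of the cut obtained by rounding the $x_u$ independently. Its maximum, over deterministic or randomized policies, is the size of a maximum cut. Generating the initial distribution in one extra step gives the statement for $H=3$. $\square$

### B.2 Proof of Lemma 7

**Timing.** Consider one lottery, entered at time $0$. The decision state of stage $i$ is reached at time
$$T_i=3i-1+\sum_{j\le i}2^{j-1}(1-w_j).$$
If $w_i=1$, then $T_i\le3i-1+(2^{i-1}-1)=t_i$. If $w_i=0$, then $t_i<T_i\le t_i+2^{i-1}$.

An exit at stage $i$ reaches $\mathrm{end}$ at time $T=H_0-1+T_i-t_i$. Consequently $T<L$ always holds, and
$$T\le H_0-1\quad\Longleftrightarrow\quad w_i=1\text{ at the stage }i\text{ of the exit}.\tag{7}$$

In $\mathcal M_K$, the index $j$ of the copy entered is uniform, and the copy is entered at time $jL+1$. The goal is reached at time $(K-1)L+1+T$. This is at most $H-1$ exactly when the conditions in (7) hold. All decisions in copy $j$ are made in the window $[jL+1,(j+1)L]$, and these windows are disjoint.

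**Parts (a) and (b).** A policy that exits at the first win, or at stage $d$ if there is none, has value $1-(1-\theta)^d\ge1-\epsilon$. A time-dependent policy can do this by testing whether $T_i\le t_i$.

If $\lambda$ satisfies every edge, a deterministic stationary policy can do it too. It plays $\lambda(u)$ at $(i,u)$, and recovers $w_i=c\oplus f(\lambda(v))$ at $(i,v,f,c)$, by Lemma 5.

**Part (c).** First consider one lottery under a fixed randomized rule. Let $P_i$ be the probability of reaching stage $i$. Given that stage $i$ is reached, let $x_i^w$ be the probability of exiting there conditionally on $w_i=w$. Put $x_i=\theta x_i^1+(1-\theta)x_i^0$.

The label is drawn from a law that depends only on $(i,u)$, and the exit decision depends only on $(i,v,f,c)$. Lemma 5 therefore gives $x_i^1\le x_i^0+\sqrt\xi$, and hence $x_i^1\le x_i+\sqrt\xi$. Every trajectory exits exactly once, so $\sum_iP_ix_i=1$. By (7), the success probability is
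$$\sum_{i=1}^dP_i\,\theta\,x_i^1\le\theta\,(1+d\sqrt\xi)=2\theta\le\epsilon/2.$$

Now take a policy with $m$ phases, and extend its last rule beyond time $H-1$. It changes its rule inside at most $m-1$ of the $K$ windows. The probability of entering one of the corresponding copies is at most $(m-1)/K$. In every other copy it succeeds with probability at most $\epsilon/2$. $\square$

### B.3 Proofs of Theorem 8 and Corollary 9

For the first statement of Theorem 8, take $K=1$. The horizon $H_0+1$ depends only on $\epsilon$, and the claim follows from Proposition 4 and Lemma 7(b),(c).

For the second statement, take $K=\lceil(2(N_0+2L)/\epsilon)^{1/\eta}\rceil$. Both $|\mathcal M_K|$ and $H$ are polynomial in the size of the instance. By (2),
$$S^{1-\eta}\le K^{1-\eta}(N_0+2L)\le\epsilon K/2.$$
In the sound case, Lemma 7(c) then bounds the value of every policy with at most $S^{1-\eta}$ phases by $\epsilon$.

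For Corollary 9, fix one $\xi$-sound instance, such as the image of an unsatisfiable formula under the reduction of Proposition 4. Let $K$ grow, and put $c_\epsilon=\epsilon/(2(N_0+2L))$. By (2), $c_\epsilon S\le\epsilon K/2$. The claim follows from Lemma 7(a),(c). $\square$

**Remark 3.** Exact NP-hardness also holds under conventions that tie the horizon to the size of the input. Given a horizon $H'\ge H_0+L$, take one lottery with $\mathrm{end}$ as the goal. Precede it by a cycle of length $L$ that is left with probability $1/2$ on each lap. Choose the starting point so that the possible entry times are congruent to $H'-H_0$ modulo $L$. Entries before time $H'-H_0$ always succeed, and later entries always fail. The value of a stationary policy is then a fixed increasing affine function of its success probability in the lottery.

## C Proofs for the Phased Discounting algorithm

### C.1 Proof of Lemma 10

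Add to $\mathcal M$ a counter that starts at $m$ and decreases by one after each step with probability $q$, independently of everything else. Stop the process when the counter reaches zero. The number of steps played has the law of $\tau=\tau_1+\dots+\tau_m$.

Equation (3) is the optimality equation for the total reward of this stopped process. Since $\mathbf E\tau<\infty$, iterating it shows that no policy earns more than $W_m(s)$ in expectation. It also shows that using $\pi_j$ while the counter equals $j$ earns exactly $W_m(s)$.

**Concentration of $\tau$.** Since $H>\mu\ge k$, we have $n\ge H/(2k)$. Hence
$$q(H-n)\le\mu-2\ell=m-\ell,\qquad qH=m+\ell.$$
By Bernstein's inequality, a binomial variable with mean at most $\mu$ deviates by $\ell$ or more in a given direction with probability at most
$$\exp\Big(-\frac{\ell^2}{2\mu+2\ell/3}\Big)\le\exp\Big(-\frac{\ell^2}{3\mu}\Big)=\zeta.$$
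The variable $\tau$ is the time of the $m$-th success in independent trials with success probability $q$. Therefore $\mathbf P(\tau<H-n)\le\zeta$ and $\mathbf P(\tau>H)\le\zeta$.

If $\tau>jH$, each of the first $j$ blocks of $H$ trials contains fewer than $m$ successes. The blocks are independent, so $\mathbf P(\tau>jH)\le\zeta^j$.

**The first inequality.** In the stopped process, ignore the counter and follow an optimal policy for horizon $H-n$, continued arbitrarily. Its trajectory is independent of $\tau$, and rewards are nonnegative. It earns at least $\mathbf P(\tau\ge H-n)V_{H-n}(s)\ge(1-\zeta)V_{H-n}(s)$.

**The second inequality.** Run the rules $\pi_j$ in the stopped process and condition on the durations. The expected reward before time $\min\{\tau,H\}$ is at most $V^H(\hat\pi;s)$. For $j\ge1$, the expected reward during $[jH,(j+1)H)$ is at most $B$, and it is zero unless $\tau>jH$. Averaging over the durations gives
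$$W_m(s)\le\mathbf E\,V^H(\hat\pi;s)+B\sum_{j\ge1}\zeta^j\le\mathbf E\,V^H(\hat\pi;s)+2\zeta B.\qquad\square$$

### C.2 Proof of Theorem 11

If $H\le\mu$, the output is exact and has at most $\mu$ phases. Assume that $H>\mu$, and let $n=\lfloor H/k\rfloor$.

**Part (a).** Take
$$k=\big\lceil(16/\epsilon)^{5/2}\sqrt S\,\big\rceil,\qquad\ell=12k\lceil\log_2(8/\epsilon)\rceil.$$
Then $\zeta\le\epsilon/8$ and $\mu=O(S\epsilon^{-5}\log(2/\epsilon))$. Also $H>k^2\ge64S/\epsilon^2$ and $n\sqrt S/H\le(\epsilon/16)^{5/2}$.

Theorem 2 gives $V_{H-n}(s)\ge V_H(s)-\epsilon B/2$. By Lemma 10,
$$V_H(s)-\tfrac58\epsilon B\le W_m(s)\le\mathbf E\,V^H(\hat\pi;s)+\tfrac14\epsilon B\le V_H(s)+\tfrac14\epsilon B.\tag{8}$$
This proves the claim for the returned value, and bounds the expected loss of $\hat\pi$ by $\frac78\epsilon B$.

**Part (b).** We may assume that some reward is positive. Take
$$k=\lceil4S\Lambda/\epsilon\rceil,\qquad\ell=12k\big(\Lambda+\lceil\log_2(8/\epsilon)\rceil\big).$$
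Then $\zeta\le\epsilon e^{-\Lambda}/8$, and the hypotheses of Lemma 3 hold.

If $V_h(s)=0$ for all $h$, then $W_m(s)=0$ and there is nothing to prove. Otherwise Lemma 3 gives $V_{H-n}(s)\ge(1-\epsilon/2)V_H(s)$ and $2\zeta B\le\epsilon V_H(s)/4$. So (8) holds with $V_H(s)$ in place of $B$.

**Running time.** In both cases $\mu$ is polynomial in $|\mathcal M|$, $\log H$ and $1/\epsilon$. Each equation (3) describes a discounted MDP with discount factor $\gamma$, and can be solved by linear programming [10].

Writing $P_j$ and $r_j$ for the transition matrix and reward vector of $\pi_j$, we have
$$W_j=(I-\gamma P_j)^{-1}(r_j+qP_jW_{j-1}).$$
The coefficients of this affine map have a common denominator of bit length polynomial in $|\mathcal M|$ and $\log H$. The bit length of a common denominator for $W_j$ thus grows by a polynomial amount per phase. Since $0\le W_j\le jr_{\max}/q$, all the linear programs have polynomial size.

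Finally, only the truncated durations $\min\{\tau_j,H\}$ are needed. They can be sampled by binary search on the distribution function $1-\gamma^t$, evaluated by repeated squaring with polynomially many bits. This gives their joint law to within total variation distance $\epsilon/8$. Every policy has value in $[0,V_H(s)]$, so the additional expected loss is at most $\epsilon V_H(s)/8$. The total loss is therefore at most $\epsilon B$ in case (a) and at most $\epsilon V_H(s)$ in case (b). $\square$
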